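# Singular Adjoint Variables for Optimal Solutions of Control Problems with Two Positively Independent State-variable Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the classical pointwise regularity conditions for first order state constraints make the adjoint variables absolutely continuous when no strengthened Legendre condition is assumed. Positive linear independence does not. We construct a problem with linear dynamics, a quadratic cost convex in the control, a compact convex control set and two linear state constraints. Its unique optimal solution satisfies that condition, and every adjoint variable has a Cantor-type function as a component. For each finite $k$ there is also such an example with data of class $C^k$ and inactive control constraints. Under linear independence, we give a $C^\infty$ problem with two constraints which has no square integrable multiplier. Both phenomena require a non-zero Lie bracket: for $C^2$ data, a compact control set and commuting controlled vector fields, positive linear independence makes every multiplier square integrable on the open time interval.

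**Key Words.** Optimal control, State constraint, Adjoint variable, Regularity condition, Singular measure

## 1. Introduction

The maximum principle for problems with state constraints goes back to Gamkrelidze [2]. In the general form due to Dubovitskii and Milyutin [3], the multipliers of the constraints are measures, and the adjoint variables are only of bounded variation. Nagahisa [1] found a condition under which these measures have square integrable densities, so that the adjoint variables are absolutely continuous. His condition is an $L^2$ estimate for the linearized system, and he verified it for a double integrator. One would like to deduce the same conclusion from the usual pointwise conditions. These are linear independence, or positive linear independence, of the control gradients of the time derivatives of the active constraints.

Under a strengthened Legendre condition or strong convexity in the control, there is a Lipschitz theory; see Hager [4] and Gorbacheva and Karamzin [6]. Galbraith and Vinter [5] showed that positive linear independence suffices for Lipschitz continuity of the optimal control. Conditions which exclude jumps or a singular component were studied in [7, 10]. Frankowska [8] and Bettiol and Frankowska [9] obtained regularity of the adjoint variables from smoothness and monotonicity properties of the Hamiltonian. The closest work is that of Arutyunov and Karamzin [11]. Under pointwise regularity conditions and without a Legendre condition, they proved Hölder continuity with exponent $1/2$. This excludes jumps but leaves room for a singular continuous part.

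Such a part is easily produced from data which are rough in time, for example by a taut string on an obstacle whose slope is a Cantor function. To our knowledge, it has not been shown to occur for an optimal solution of a regular problem which is smooth in the state and in time. We prove the following.

* Under positive linear independence a singular part does occur, for the unique global minimizer of a nonconvex linear-quadratic problem with two linear state constraints (Theorem 2). The control set is compact and convex but not smooth. It can be replaced by a cube if the data are allowed to be $C^k$ in the control, for any given finite $k$.
* Under linear independence, with two constraints and $C^\infty$ data, there may be no square integrable multiplier (Theorem 3).
* Neither can happen for $C^2$ data and a compact control set if the controlled vector fields commute (Theorem 1).

Thus neither classical condition implies the conclusion of [1].

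In section 2, we construct the functions needed for the main theorem. In section 3, we state the problems and the maximum principle. In section 4, we define the regularity conditions and treat commuting vector fields. In section 5, we prove the main theorem. Section 6 contains the example with linear independence.

## 2. Preliminary Results

In this section $I=[0,1]$, and $C$ and $O(\cdot)$ involve only absolute constants. For $\sigma,\tau\in I$ we write $\Delta=|\sigma-\tau|$. We put
$$\Lambda(\Delta)=\log\log(16/\Delta),\qquad 0<\Delta\le1 .$$
This function is decreasing, is at least $1$, and tends to $\infty$ as $\Delta\to0$. Products of $\Lambda(\Delta)$ with positive powers of $\Delta$ are zero at $\Delta=0$.

We use two classical inequalities for a trigonometric polynomial $p$. If its degree is at most $N$, then $\sup|p'|\le N\sup|p|$ (Bernstein, see [12]). If it has no frequency in $(-N,N)$, then its primitive of mean zero is bounded by $\pi\sup|p|/(2N)$ (Bohr [13]).

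The next construction is a quaternion version of the classical Riesz products with imaginary coefficients [12]. The use of lacunary series to make the area swept by a curve diverge is also known; compare Kozhevnikov's curves in the Heisenberg group [14].

Identify $R^4$ with the quaternions, and let a dot denote the Euclidean inner product. Define
$$P_0=1,\qquad P_k(\tau)=P_{k-1}(\tau)\Bigl(1+\frac{\mathbf i\cos4^k\tau+\mathbf j\sin4^k\tau}{\sqrt k}\Bigr),\qquad d_k=P_k-P_{k-1}.$$
Multiplication by a non-zero quaternion is a similarity of $R^4$, so

(1) $$|P_k|^2=k+1,\qquad |d_k|=1,\qquad d_k\cdot P_{k-1}=0 .$$

The degree of $P_{k-1}$ is less than $4^k/3$. Hence the frequencies of $d_k$ have modulus between $\frac23 4^k$ and $\frac43 4^k$, and $|d_k'|+|P_k'|\le C4^k$.

Let $\alpha_k=\sum_{i=1}^k d_i/i$, with $\alpha_0=0$. Summation by parts gives
$$\alpha_l-\alpha_k=\frac{P_l}{l}-\frac{P_k}{k+1}+\sum_{i=k+1}^{l-1}\frac{P_i}{i(i+1)}=O\bigl((k+1)^{-1/2}\bigr)\qquad(l>k).$$
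So the $\alpha_k$ are uniformly bounded and converge uniformly to a function $\alpha$. Since $|\alpha_k'|\le C4^k/(k+1)$, we have

(2) $$|\alpha(\sigma)-\alpha_k(\tau)|\le C(1+4^k\Delta)/\sqrt{k+1}.$$

Put $\beta_0(\tau)=\tau$, regarded as a real quaternion, and $R_0=0$. Let $\beta_k-\beta_{k-1}$ and $R_k-R_{k-1}$ be the primitives of mean zero of $d_k$ and of $-\alpha_{k-1}\cdot d_k$, respectively. These two polynomials are uniformly bounded and have no frequency of modulus less than $4^k/3$. Therefore $\beta_k$ and $R_k$ have continuous limits $\beta$ and $R$, and

(3) $$|\beta-\beta_k|+|R-R_k|\le C4^{-k}.$$

By (1), $\alpha_k\cdot P_k-\alpha_{k-1}\cdot P_{k-1}=\alpha_{k-1}\cdot d_k+1/k$. Hence

(4) $$\beta_k'=P_k,\qquad R_k'+\alpha_k\cdot P_k=\sum_{i=1}^k\frac1i .$$

Finally, let
$$X(\tau)=\int_0^\tau\alpha,\qquad Y(\tau)=-\int_\tau^1\beta,\qquad \rho_1=-2R-\alpha\cdot\beta,$$

(5) $$H(\tau,\sigma)=Y(\tau)\cdot\alpha(\sigma)-X(\tau)\cdot\beta(\sigma)+\tau\rho_1(\sigma)+\rho_0(\sigma),$$

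where the continuous function $\rho_0$ is chosen so that $H(\sigma,\sigma)=\int_0^\sigma\rho_1$.

**Lemma 1.** For all $\sigma,\tau\in I$,
$$H(\tau,\sigma)-H(\tau,\tau)\ge(\Lambda(\Delta)-C)\Delta^2 .$$

*Proof.* Let $4^{-k-1}<\Delta\le4^{-k}$. Then $\sum_{i=1}^k1/i=\Lambda(\Delta)+O(1)$. By (3) and (4),
$$R(\sigma)-R(\tau)+\alpha(\tau)\cdot(\beta(\sigma)-\beta(\tau))=\int_\tau^\sigma\Bigl[\sum_{i=1}^k\frac1i+(\alpha(\tau)-\alpha_k(t))\cdot P_k(t)\Bigr]dt+O(\Delta).$$
The inner product under the integral is bounded, by (1) and (2). Thus

(6) $$R(\sigma)-R(\tau)+\alpha(\tau)\cdot(\beta(\sigma)-\beta(\tau))=(\sigma-\tau)\bigl(\Lambda(\Delta)+O(1)\bigr).$$

Differentiating (5) in its first variable, we obtain
$$\begin{aligned}H(\tau,\sigma)-H(\tau,\tau)&=\int_\sigma^\tau\bigl[\beta(t)\cdot\alpha(\sigma)-\alpha(t)\cdot\beta(\sigma)+\rho_1(\sigma)-\rho_1(t)\bigr]dt\\&=\int_\sigma^\tau\bigl[2(R(t)-R(\sigma))+(\alpha(t)+\alpha(\sigma))\cdot(\beta(t)-\beta(\sigma))\bigr]dt .\end{aligned}$$
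Apply (6) to the pair $t,\sigma$ in both orders. The last integrand equals $2(t-\sigma)(\Lambda(|t-\sigma|)+O(1))$. The lemma follows because $\Lambda$ is decreasing. □

Lemma 1 will give the minimum condition. The next lemma will give optimality. It shows that the bilinear term of the cost is a total derivative, up to an error which two state constraints can absorb.

**Lemma 2.** There is a $C^1$ function $F(\tau,e,y)$ on $I\times R^4\times R$ such that

(7) $$|F|\le C(|e|^2+y^2+|y|)$$

and, for every $\sigma\in I$,

(8) $$\bigl|F_\tau+F_e\cdot(\alpha(\sigma)-\alpha(\tau))+F_y(\sigma-\tau)-e\cdot(\beta(\sigma)-\beta(\tau))\bigr|\le C(|e|^2+|y|+\Delta^2).$$

*Proof.* Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For $a>0$ put
$$L(\tau,a)=1+\sum_{k\ge1}\chi(4^ka)\,d_k(\tau).$$
Then $L=1$ for $a\ge1$, and $L=P_k+\chi(4^{k+1}a)d_{k+1}$ for $4^{-k-1}<a\le4^{-k}$. In particular $a|L|$ is bounded for $a\le1$ and tends to zero with $a$. Moreover, for all $a>0$,

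(9) $$a|L_\tau|+a|L_a|\le C,\qquad |L|\,|\alpha(\sigma)-\alpha(\tau)|\le C(1+\Delta/a),$$

(10) $$|\beta(\sigma)-\beta(\tau)-(\sigma-\tau)L(\tau,a)|\le C(a+\Delta^2/a).$$

For $a\ge1$ these bounds are immediate. For $a<1$, (9) follows from $|P_k'|\le C4^k$, (1) and (2). By (3) and Taylor's formula for $\beta_k$, the left side of (10) is at most $C4^{-k}+C4^k\Delta^2+\Delta$, which gives (10).

Now set
$$a=(|e|^4+y^2)^{1/4},\qquad F=y\;e\cdot L(\tau,a),$$
with $F=0$ where $a=0$. We have $|e|\le a$, $|y|\le a^2$, $|a_e|\le1$ and $|a_y|\le1/a$. So (9) gives, for $a>0$,

(11) $$F_\tau=O(a^2),\qquad F_e=yL+O(a^2),\qquad F_y=e\cdot L+O(a).$$

These derivatives and $F$ itself tend to zero with $a$. Hence $F$ is $C^1$, and (8) is trivial where $a=0$. Elsewhere, (9)–(11) bound the left side of (8) by $C(a^2+a\Delta+\Delta^2)$, and $a^2\le|e|^2+|y|$.

Finally, $|F|\le C|y|$ for $a\le1$ and $|F|\le|y||e|$ for $a\ge1$. This proves (7). □

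**Lemma 3.** There is a non-constant, non-decreasing function $m$ on $I$, locally constant outside a compact null set, such that

(12) $$m(0)=0,\qquad |m(\sigma)-m(\tau)|^2\le\Lambda(\Delta)\Delta^2\quad\text{for all }\sigma,\tau\in I.$$

*Proof.* Choose positive integers $n_1<n_2<\cdots$ so sparse that the number $k(i)$ of those not exceeding $i$ satisfies $4^{k(i)}\le\Lambda(2^{-i})$ for all $i\ge0$. Let $\nu$ be the law of a number in $I$ whose binary digits are zero at the places $n_l$, and independent and fair at the other places.

The measure $\nu$ is carried by a compact null set. It gives mass at most $2^{k(i)-i}$ to each dyadic interval of length $2^{-i}$. An interval of length $\Delta\in(2^{-i-1},2^{-i}]$ is covered by two of these, so its mass is at most $4\Delta\Lambda(\Delta)^{1/2}$. Take $m(\tau)=\nu([0,\tau])/4$. □

The last lemma is a standard construction of Whitney type.

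**Lemma 4.** Let $S\subset R^N$ be compact and non-empty, and let $k\ge1$. There are an integer $d$, a $C^k$ map $\Phi:R^d\to\operatorname{co}S$ and a Borel map $\iota:S\to[0,1]^d$ such that $\Phi(\iota(p))=p$ for all $p\in S$.

*Proof.* We may assume that $S\subset[0,1)^N$. Put $\varepsilon=4^{-k-1}$ and $d=2(k+1)N$, so that $\varepsilon^{-N}=2^d$. Divide $A_0=[0,1)^N$ repeatedly into $2^d$ congruent half-open cubes. A cube $A$ of generation $i$ has side $\varepsilon^i$, and we denote its parent by $A'$. Choose $p_A\in A\cap S$ if this set is not empty, and put $p_A=p_{A'}$ otherwise.

We attach to each $A$ a closed cube $A^*\subset R^d$ of side $4^{-i}$, starting with $A_0^*=[0,1]^d$. Cut $(A')^*$ into $2^d$ congruent cubes and assign one to each child $A$. Let $A^*$ be the concentric cube of half its side. Let $\chi_A$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $A^*$ and supported in the interior of the assigned cube. Put
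$$\Phi=p_{A_0}+\sum_{A\ne A_0}(p_A-p_{A'})\chi_A .$$

The terms of generation $i$ have disjoint supports and $C^k$ norm $O(\varepsilon^i4^{ik})=O(4^{-i})$, with constants depending on $k$ and $N$. So $\Phi$ is $C^k$. On the support of $\chi_A$, the earlier terms add up to $p_{A'}$. Hence all partial sums, and $\Phi$, take values in $\operatorname{co}S$.

For $p\in S$, let $\iota(p)$ be the common point of the cubes $A^*$ with $p\in A$. Then $\Phi(\iota(p))=p$, and $\iota$ is a uniform limit of Borel step functions. □

## 3. Formulation of Optimal Control Problems

Let $U$ be a compact subset of a Euclidean space. Let $f(\xi,v,\tau)$ and $h=(h_1,\dots,h_s)$ be of class $C^2$. Let the function $g_0$ and the vector functions $g^-,g^+$ be of class $C^1$. A triple $(x,u,T)$, with $x$ absolutely continuous and $u$ measurable, is a *feasible solution* if

(13) $$\dot x=f(x,u,\tau),\quad u(\tau)\in U\quad\text{for almost all }\tau\in[0,T],$$

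(14) $$h(x(\tau))\le0\ \text{ on }[0,T],\qquad g^-(x(0))\le0,\qquad g^+(x(T))\le0 .$$

Problem (OCP) is to minimize $g_0(x(T))$ for a fixed $T$. Problem (TOCP) is to minimize $T$, and for it we put $g_0=0$ and $\eta_0=0$ below.

A *multiplier* of a feasible solution $(\hat x,\hat u,T)$ consists of non-negative $\eta_0,\eta^-,\eta^+$ and finite non-negative measures $\mu=(\mu_1,\dots,\mu_s)$ on $[0,T]$, not all zero, and a row vector function $\psi$ of bounded variation, such that:

(N1) $\eta^-g^-(\hat x(0))=0$ and $\eta^+g^+(\hat x(T))=0$;

(N2) each $\mu_j$ is carried by $\{\tau\mid h_j(\hat x(\tau))=0\}$;

(N3) $d\psi=-\psi f_\xi(\hat x,\hat u,\tau)\,d\tau-d\mu\,h_\xi(\hat x)$ on $[0,T]$, with
$$\psi(0-)=-\eta^-g^-_\xi(\hat x(0)),\qquad \psi(T+)=\eta_0[g_0]_\xi(\hat x(T))+\eta^+g^+_\xi(\hat x(T));$$

(N4) $\hat u(\tau)$ minimizes $\psi(\tau)f(\hat x(\tau),v,\tau)$ over $v\in U$, for almost all $\tau$.

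We call $\psi$ the adjoint variable. By the maximum principle, every optimal solution of (OCP) has a multiplier [15, Chapter 9]. The theorems of [1] provide a multiplier for which $\mu$ has a square integrable density on $(0,T)$. Atoms at $0$ and $T$ are allowed there.

Our examples will be written with free end-points and a cost
$$J=\varphi^-(x(0))+\varphi^+(x(T))+\int_0^Tf_0(x,u,\tau)\,d\tau .$$
They take the form (OCP) when we add a state $x_0$ with $\dot x_0=f_0$ and put $g_0=x_0+\varphi^+$ and $g^-=\varphi^--x_0$. The adjoint variable of $x_0$ is then the constant $\eta_0=\eta^-$.

## 4. Regularities of a Feasible Solution

Let $\Gamma_j(\xi,v,\tau)=[h_j]_\xi(\xi)f(\xi,v,\tau)$.

**Definition 1.** (i) A feasible solution satisfies *positive linear independence* (PI) if there are $\delta,C>0$ with the following property. For almost every $\tau$ there is a $C^2$ curve $v:[-\delta,\delta]\to U$, with $v(0)=\hat u(\tau)$ and $|v'|,|v''|\le C$, such that

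(15) $$\frac{d}{d\theta}\Gamma_j(\hat x(\tau),v(\theta),\tau)\Big|_{\theta=0}\ge1\quad\text{whenever }h_j(\hat x(\tau))\ge-\delta .$$

(ii) It satisfies *linear independence* (LI) if such curves can be found with arbitrarily prescribed values in $[-1,1]$ of the derivatives in (15).

Clearly (LI) implies (PI). For controls that stay away from the boundary of $U$, these are the usual uniform conditions on the gradients $[\Gamma_j]_v$. In all our examples the curves are straight lines in control components whose bounds are inactive.

Write $[Z_1,Z_2]=[Z_2]_\xi Z_1-[Z_1]_\xi Z_2$ and fix $v_0\in U$. We say that *the controlled vector fields commute* if, for each $\tau$, the fields $f(\cdot,v,\tau)-f(\cdot,v_0,\tau)$, $v\in U$, have zero brackets with one another.

The following proof compares the minimum conditions at two times, as is customary in this subject. It then integrates, as in the classical method of difference quotients.

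**Theorem 1.** Under the assumptions of section 3, suppose that the controlled vector fields commute, and let a feasible solution satisfy (PI). Then, for every multiplier, $\mu$ has a density in $L^2(0,T)$ on $(0,T)$. In particular $\psi$ is absolutely continuous there.

*Proof.* Constants may depend on the solution and the multiplier. Put $y=h(\hat x)$, $|\mu|=\sum_j\mu_j$ and $M_\varepsilon(\tau)=|\mu|((\tau,\tau+\varepsilon])$. For small $\varepsilon>0$ and almost every $\tau\in(0,T-\varepsilon)$, let
$$Z(\xi,t)=f(\xi,\hat u(\tau+\varepsilon),t)-f(\xi,\hat u(\tau),t),$$
$$S(\tau)=\psi(\tau)Z(\hat x(\tau),\tau)-\psi(\tau+\varepsilon)Z(\hat x(\tau+\varepsilon),\tau+\varepsilon).$$

We first bound $S$ from below. Let $v(\theta)$ be the curve of (PI) at $\tau$, and let $d=f_v(\hat x(\tau),\hat u(\tau),\tau)v'(0)$. By (N4), $\psi(\tau)d=0$. Then (N2), (N3) and (15) give
$$\psi(\tau+\varepsilon)d\le-M_\varepsilon+C\varepsilon .$$
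The first term of $S$ is non-negative by (N4) at $\tau$. In the second, use (N4) at $\tau+\varepsilon$ to replace $\hat u(\tau+\varepsilon)$ by $v(\theta)$. This yields
$$S\ge\theta(M_\varepsilon-C\varepsilon)-C\theta^2\qquad(0\le\theta\le\delta).$$
Taking for $\theta$ a small fixed multiple of $M_\varepsilon$, we obtain

(16) $$M_\varepsilon^2\le CS+C\varepsilon^2 .$$

Next, by (N3),
$$S(\tau)=-\int_\tau^{\tau+\varepsilon}\psi\bigl([f(\cdot,\hat u(t),t),Z]+Z_t\bigr)dt+\int_{(\tau,\tau+\varepsilon]}d\mu\,h_\xi Z .$$
By commutativity, $\hat u(t)$ may be replaced by $v_0$ in the bracket. The function
$$B(\xi,v,t)=[f(\cdot,v_0,t),f(\cdot,v,t)](\xi)+f_t(\xi,v,t)$$
is $C^1$, and $G(t)=\psi(t)B(\hat x(t),\hat u(t),t)$ is bounded. Therefore

(17) $$S(\tau)=\varepsilon\bigl(G(\tau)-G(\tau+\varepsilon)\bigr)+\mu((\tau,\tau+\varepsilon])\bigl(\dot y(\tau+\varepsilon)-\dot y(\tau)\bigr)+O(\varepsilon^2+\varepsilon M_\varepsilon).$$

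Take $\phi\in C^1_c(0,T)$ with $0\le\phi\le1$ and $\int|\phi'|\le2$. Multiply (17) by $\phi$ and integrate. Since $\int M_\varepsilon\le C\varepsilon$, the first and last terms contribute at most $C\varepsilon^2$, with $C$ independent of $\phi$. The middle term contributes
$$\sum_j\int d\mu_j(t)\int_{t-\varepsilon}^t\phi(\tau)\bigl(\dot y_j(\tau+\varepsilon)-\dot y_j(\tau)\bigr)d\tau .$$
If $\phi(\tau)$ is replaced by $\phi(t)$, the inner integral becomes $\phi(t)\bigl(y_j(t+\varepsilon)-2y_j(t)+y_j(t-\varepsilon)\bigr)$. This is non-positive on the support of $\mu_j$. Hence (16) gives

(18) $$\int\phi\,(M_\varepsilon/\varepsilon)^2d\tau\le C+C\max|\phi'|\int\omega_\varepsilon\,d|\mu|,\qquad \omega_\varepsilon(t)=\frac1\varepsilon\int_{t-\varepsilon}^t|\dot y(\tau+\varepsilon)-\dot y(\tau)|\,d\tau,$$

where the integral of $\omega_\varepsilon$ is over a compact neighbourhood of $\operatorname{supp}\phi$ in $(0,T)$.

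The $\omega_\varepsilon$ are uniformly bounded, and $M_\varepsilon/\varepsilon\to|\mu|$ as distributions. So $|\mu|$ has a density $\lambda\in L^2_{\rm loc}(0,T)$. Since $\omega_\varepsilon\to0$ at the Lebesgue points of $\dot y$, the last term of (18) now tends to zero. Thus $\int\phi\lambda^2\le C$ for every such $\phi$, and $\lambda\in L^2(0,T)$. □

## 5. Optimal Solutions with Singular Adjoint Variables

**Theorem 2.** Let $m$ be any non-decreasing function on $[0,1]$ which satisfies (12). There is a problem on $[0,1]$, with free end-points, having the following properties.

(i) The dynamics are linear in the state, the control and time. The running and end-point costs are polynomials of degree two, and the running cost is convex in the control. The set $U$ is compact and convex. There are two state constraints, both linear.

(ii) The problem has a unique optimal solution, and this solution satisfies (PI).

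(iii) Every multiplier of this solution has $\eta_0>0$. On $(0,1)$, one component of $\psi$ equals $-\eta_0m$, and
$$d\mu_1+d\mu_2=\eta_0(K\,d\tau+dm)$$
for a constant $K>0$.

In particular, if $m$ is the function of Lemma 3, then every multiplier has a non-zero singular continuous part, and no adjoint variable is absolutely continuous on $(0,1)$.

*Proof.* We use the functions of section 2, and a large constant $K$. For $z\in R^4$ let

(19) $$c(z,\sigma,\tau)=-z\cdot\beta(\sigma)+\tau\rho_1(\sigma)+\rho_0(\sigma)+K|z-X(\sigma)|^2+K^2(\sigma-\tau)^2-\tfrac12m(\sigma)^2 .$$

Expanding the squares, we write this as
$$c=K|z|^2+K^2\tau^2+z\cdot c_1(\sigma)+\tau c_2(\sigma)+c_3(\sigma).$$
Consider the continuous curve
$$\mathbf v(\sigma)=\bigl(\alpha(\sigma),\ \sigma,\ m(\sigma),\ c_1(\sigma),\ c_2(\sigma),\ c_3(\sigma)\bigr)\in R^{12},\qquad0\le\sigma\le1,$$
and let $V$ be its convex hull. We write $v=(v_1,\dots,v_6)$ for the corresponding blocks of a point of $V$.

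The control is $(v,\gamma)\in U=V\times[-1,1]$, and the state is $(z,y,w)\in R^4\times R\times R$. The system and the constraints are

(20) $$\dot z=v_1,\qquad \dot y=v_2-\tau,\qquad \dot w=\gamma,\qquad\qquad w+y\le0,\qquad w-y\le0 .$$

The cost is given by
$$f_0=K|z|^2+K^2\tau^2+z\cdot v_4+\tau v_5+v_6+\tfrac12(\gamma+v_3)^2-Kw,$$
$$\varphi^-=K(|z|^2+y^2-w)-Y(0)\cdot z,\qquad \varphi^+=K(|z-X(1)|^2+y^2-w)-m(1)w .$$
Thus (i) holds. The functions

(21) $$\hat z=X,\qquad\hat y=\hat w=0,\qquad\hat v(\tau)=\mathbf v(\tau),\qquad\hat\gamma=0$$

form a feasible solution. It satisfies (PI), because $\partial\Gamma_1/\partial\gamma=\partial\Gamma_2/\partial\gamma=1$ everywhere. Its running cost is
$$\hat f_0(\tau)=H(\tau,\tau)-Y(\tau)\cdot\alpha(\tau),$$
and its total cost is $\hat J=\int_0^1\hat f_0$.

We show that (21) is the unique optimal solution. Take any feasible solution and put $e=z-X(\tau)$. The constraints say that $|y|\le|w|=-w$. We claim that, for almost every $\tau$,

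(22) $$f_0+\frac{d}{d\tau}\bigl[Y\cdot e+F(\tau,e,y)\bigr]\ge\hat f_0+m(\tau)\gamma+|e|^2+|w|,$$

with strict inequality unless $v=\mathbf v(\tau)$.

By convexity,

(23) $$\tfrac12(\gamma+v_3)^2\ge m(\tau)(\gamma+v_3)-\tfrac12m(\tau)^2 .$$

After this substitution, the left side of (22) is affine in $v$. So it suffices to prove the resulting inequality for $v=\mathbf v(\sigma)$, with the extra term $\Delta^2$ on the right.

For this value of $v$ we have $\dot e=\alpha(\sigma)-\alpha(\tau)$ and $\dot y=\sigma-\tau$. Since $\dot Y=\beta$, (5) gives
$$-z\cdot\beta(\sigma)+\tau\rho_1(\sigma)+\rho_0(\sigma)+\frac{d}{d\tau}(Y\cdot e)=\hat f_0+H(\tau,\sigma)-H(\tau,\tau)-e\cdot(\beta(\sigma)-\beta(\tau)).$$
The right side of (23) and the last term of (19) add up to
$$m(\tau)\gamma-\tfrac12(m(\sigma)-m(\tau))^2 .$$
By Lemma 1 and (8), the expression under consideration is therefore at least
$$\hat f_0+m(\tau)\gamma+\Bigl[\Lambda(\Delta)\Delta^2-\tfrac12(m(\sigma)-m(\tau))^2\Bigr]+K|z-X(\sigma)|^2+K^2\Delta^2+K|w|-C(|e|^2+|y|+\Delta^2).$$
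The bracket is non-negative by (12). Also $|y|\le|w|$, and $|z-X(\sigma)|^2\ge\frac12|e|^2-C\Delta^2$ because $X$ is Lipschitz. As $C$ does not depend on $K$, the claim follows for large $K$.

Now integrate (22). We have $X(0)=0$, $Y(1)=0$, and
$$\int_0^1m\gamma\,d\tau=m(1)w(1)-\int_0^1w\,dm\ge m(1)w(1).$$
By (7), $K(|e|^2+y^2-w)\ge|F|$ at both end-points when $K$ is large. Adding $\varphi^-$ and $\varphi^+$, we find

(24) $$J\ge\hat J+\int_0^1\bigl(|e|^2+|w|\bigr)d\tau .$$

If $J=\hat J$, then $e=0$ and $w=0$, and so $y=0$ and $\gamma=0$. Moreover (22) is then an equality almost everywhere, so $v=\mathbf v(\tau)$. This proves (ii).

Finally, take any multiplier, and let $\psi_w$ be the component of $\psi$ which corresponds to $w$. By (N3),
$$d\psi_w=\eta_0K\,d\tau-d\mu_1-d\mu_2,\qquad\psi_w(0-)=\eta_0K,\qquad\psi_w(1+)=-\eta_0(K+m(1)).$$
If $\eta_0=0$, then $\eta^-=0$ and $\mu_1+\mu_2$ has total mass zero, which is excluded. So $\eta_0>0$. Condition (N4) in the variable $\gamma$, at the interior point $\hat\gamma=0$, gives $\psi_w=-\eta_0m$ almost everywhere. This proves (iii). □

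In Theorem 2 the set $V$ is not smooth. The next corollary removes the control constraints from the picture.

**Corollary 2.1.** For every integer $k\ge2$ there is a problem (OCP) with two linear state constraints, in which $U$ is a cube and $f$ is of class $C^k$ and polynomial in $(\xi,\tau)$, with the following properties. The optimal trajectory is unique. It is generated by a control which stays in a compact subset of $\operatorname{int}U$ and satisfies (PI). Every multiplier of this solution has a non-zero singular continuous part. The dimension of $U$ depends on $k$.

*Proof.* Take $m$ from Lemma 3, and apply Lemma 4 to $S=\mathbf v([0,1])$. Substitute $v=\Phi(u)$ in the problem of Theorem 2, and let $(u,\gamma)\in[-2,2]^{d+1}$. The proof of (24) did not use the bound on $\gamma$, so (24) still holds. The control $\hat u=\iota(\mathbf v(\tau))$, $\hat\gamma=0$ generates the trajectory (21).

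The proofs of (PI) and of (iii) used only the variable $\gamma$ and the equation for $\psi_w$, and these are unchanged. □

**Corollary 2.2.** There is a problem (TOCP) with polynomial data, a compact convex control set and two linear state constraints, having an optimal solution which satisfies (PI) and all of whose multipliers have a non-zero singular continuous part.

*Proof.* Take $m$ from Lemma 3. Add to (20) the equation $\dot x_0=f_0-N$, the initial constraints
$$\varphi^--x_0\le0,\qquad |z|^2+y^2+w^2\le1,$$
and the terminal constraint $x_0+\varphi^+\le\hat J-N$. The solution (21), with $x_0(0)=0$, is feasible with $T=1$.

The states $z,y,w$ are uniformly bounded for $\tau\le1$. Hence, for large $N$, the function $x_0+\varphi^+$ decreases strictly along every trajectory on $[0,1]$. A feasible solution with $T<1$ could be continued to time $1$ by $v=\mathbf v(\tau)$, $\gamma=0$, which keeps $y$ and $w$ constant. This would give $J<\hat J$, contrary to (24). So the minimum time is $1$.

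The second initial constraint is inactive. The multipliers are therefore those of Theorem 2, with $\eta^+$ in place of $\eta_0$. □

## 6. Example and Concluding Remarks

We now show that even (LI), with infinitely smooth data, does not give square integrability. On $[0,T]$, with $T=1/4$ and free end-points, consider the system

(25) $$\dot y=u+\gamma_1,\qquad\dot w=\gamma_2,\qquad y\le0,\quad w\le0,\qquad u,\gamma_1,\gamma_2\in[-1,1],\quad\zeta\in[0,1],$$

and the cost

(26) $$J=\int_0^T\Bigl[a(\tau)y-w+\tfrac12\gamma_1^2+\tfrac12\bigl(\gamma_2+b(\tau)\zeta\bigr)^2-\zeta\bigl(y+2b(\tau)^2\bigr)\Bigr]d\tau .$$

**Theorem 3.** There are $a,b\in C^\infty(R)$ such that the problem (25), (26) has optimal solutions, each of them satisfies (LI), and none of them has a multiplier for which $\mu$ has a square integrable density on $(0,T)$.

*Proof.* Divide $[0,T)$ into consecutive intervals $I_k$ of length $2^{-k-2}$, $k\ge1$. When working on one of them, we translate it to $[-4\ell,4\ell]$ and call $[-\ell,\ell]$ its core.

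Choose a smooth $a_k$ which equals $\cos(\pi\tau/\ell)$ on this core and is negative on the rest of $[-4\ell,4\ell]$. Outside that interval, let $a_k$ be non-positive and supported so near to it that $a_k$ vanishes on all other cores. Put $a=\sum\varepsilon_ka_k$, with $\varepsilon_k>0$ so small that $a\in C^\infty$ and $|a|\le1$. Thus $a<0$ for $\ell/2<|\tau|\le4\ell$.

Choose a smooth $b_k$ with values in $[0,1]$, supported in $(0,3\ell)$ and equal to $1$ on $[\ell/2,2\ell]$. We shall take $b=\sum\kappa_kb_k$ with small $\kappa_k\in(0,1/8]$.

*Step 1: the problem on one interval.* Consider (25), (26) on $[-4\ell,4\ell]$, with free end-points and $b=\kappa b_k$. Let $p_0=-(\varepsilon_k\ell/\pi)\sin(\pi\tau/\ell)$ on the core, and $p_0=0$ elsewhere. For a feasible trajectory,

(27) $$\int ay\,d\tau=\int p_0(u+\gamma_1)\,d\tau+\int_{|\tau|>\ell}|a||y|\,d\tau .$$

Hence trajectories of bounded cost are uniformly bounded and equi-Lipschitz. The dynamics are linear and the integrand is convex in the controls, so minimizers exist by the direct method.

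For $\kappa=0$ we have $-\zeta y\ge0$, and (27) shows that the only optimal trajectory is $(y_0,0)$, where
$$y_0=0\ \text{ off the core},\qquad \dot y_0=-\operatorname{sign}p_0-p_0\ \text{ on the core}.$$
This is consistent because $p_0$ is odd. Note that $y_0(\tau)\le|\tau|-\ell$ on the core. By compactness and lower semicontinuity, all optimal trajectories converge uniformly to $(y_0,0)$ as $\kappa\to0$.

*Step 2: the maximum principle.* Fix a minimizer for a small $\kappa>0$. Its adjoint variables $p,q$ vanish at $(-4\ell)-$ and at $(4\ell)+$. If $\eta_0$ were zero, this would force $\mu=0$. So we may take $\eta_0=1$, and
$$dp=(\zeta-a)\,d\tau-d\mu_1,\qquad dq=d\tau-d\mu_2 .$$
Since $dp\le2\,d\tau$, $dq\le d\tau$ and $8\ell\le1/8$, we get $|p|\le1/4$ and $|q|\le1/8$. Condition (N4) then gives

(28) $$\gamma_1=-p,\qquad u=-\operatorname{sign}p\ \text{ if }p\ne0,\qquad\gamma_2=-q-b\zeta,$$

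(29) $$\zeta=1\ \text{ if }y+2b^2+bq>0,\qquad\zeta=0\ \text{ if }y+2b^2+bq<0 .$$

In particular $|\gamma_1|,|\gamma_2|\le1/4$.

*Step 3: the contact sets.* Suppose that $w<0$ on an interval of length $\ell/4$. Then $\dot q=1$ there, and $w$ has oscillation at least $\ell^2/128-\kappa\ell$. If $y<0$ on such an interval off the core, then $p$ increases strictly there. So $|\dot y|\ge1$ with at most one change of sign, and $y$ has oscillation at least $\ell/8$. By Step 1, neither is possible for small $\kappa$. Thus each interval of length $\ell/4$ contains a zero of $w$, and also a zero of $y$ if it lies off the core.

On an interval in $\{|\tau|>\ell/2\}$ where $y<0$, the function $p$ increases strictly. Once $p\ge0$ there, $y$ decreases strictly for the rest of that interval. This has three consequences.

* We have $y(-4\ell)=0$. Otherwise $p$ would start from $0$, and $y$ would have no zero before $-\ell$.
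* After a zero in $(\ell/2,4\ell)$, $y$ remains zero. Otherwise $y$ would decrease up to $4\ell$, giving $p(4\ell+)>0$.
* By Step 1, $y(\ell/2)<0$. Let $\tau_1\le5\ell/4$ be the first zero of $y$ after $\ell/2$. Then $p<0$ and $\dot y\ge1$ on $(\ell/2,\tau_1)$.

In particular $y(4\ell)=0$, and $y$ is non-decreasing on $[\ell/2,4\ell]$. Near the two end-points we have $b=0$ and $\dot w=-q$, so the first two arguments also give $w(\pm4\ell)=0$.

The function $w$ has zeros in $[\ell/2,3\ell/4]$ and in $[7\ell/4,2\ell]$, and $b=\kappa$ between them. Suppose that $\{w<0\}$ had a component between these zeros. On it, $q$ and $y+2\kappa^2+\kappa q$ would increase strictly. By (29), $\zeta$ would be non-decreasing, and by (28), $w$ would be concave. A concave function which vanishes at both ends of an interval is not negative inside. Therefore
$$w=0,\qquad\gamma_2=0,\qquad q=-\kappa\zeta\qquad\text{almost everywhere on }[3\ell/4,7\ell/4].$$

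For small $\kappa$, Step 1 gives $y(3\ell/4)<-2\kappa^2$. Let $W_k\subset(3\ell/4,\tau_1)$ be the interval on which $y$ rises from $-2\kappa^2$ to $-\kappa^2$. There the expression in (29) equals $y+2\kappa^2-\kappa^2\zeta$, so both $\zeta=0$ and $\zeta=1$ are impossible. Hence

(30) $$\gamma_2=0,\qquad\zeta=(y+2\kappa^2)/\kappa^2,\qquad\dot y\ge1\qquad\text{almost everywhere on }W_k .$$

*Step 4: the whole interval.* Choose each $\kappa_k$ so small that Step 3 applies to all minimizers on $I_k$, and that $b\in C^\infty$. These minimizers have $y=w=0$ at their end-points, so they can be joined into a feasible solution on $[0,T]$. The cost is the sum of the costs on the $I_k$. Hence the joined solution is optimal, and every optimal solution restricts to a minimizer on each $I_k$.

Every optimal solution thus has $|\gamma_1|,|\gamma_2|\le1/4$. Since $\partial(\Gamma_1,\Gamma_2)/\partial(\gamma_1,\gamma_2)$ is the identity matrix, it satisfies (LI).

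Take any multiplier of such a solution. As in Step 2 we may assume $\eta_0=1$, and then $q=-\gamma_2-b\zeta$ and $d\mu_2=d\tau-dq$. By (30), $\mu_2$ has the density $1+\dot y/\kappa_k$ on $W_k$, and
$$\int_{W_k}(1+\dot y/\kappa_k)^2d\tau\ge\kappa_k^{-2}\int_{W_k}\dot y\,d\tau=1 .$$
The intervals $W_k$ are disjoint and infinite in number. So $\mu_2$ has no square integrable density. □

We close with some remarks. Consider dynamics $\dot x=Ax+Bu$ and a running cost in which the state and the control are coupled only by a term ${}^tu\,Sx$. After the cost is added as a state, the controlled vector fields commute exactly when $SB$ is symmetric. In that case Theorem 1 gives square integrable multipliers under (PI), for any number of constraints and any compact control set. This symmetry is broken by the term $z\cdot v_4$ in Theorem 2, and by the term $-\zeta y$ in Theorem 3.

The adjoint component $-\eta_0m$ of Theorem 2 is Hölder continuous with every exponent less than one, which agrees with the H\"older estimates of [11]. The theorem shows that such estimates cannot be improved to absolute continuity under (PI) alone, even for a unique global minimizer. Some further hypothesis is needed, such as commutativity, a strengthened Legendre condition, or the integral condition of [1].

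This paper does not decide whether a singular part can be forced under (LI), or under (PI) when $f$ is $C^\infty$ and $U$ is a cube.
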